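# Adaptation Is Discrimination: Which Domain Adaptation Bounds Can Be Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A domain adaptation bound says that the best source hypothesis has target risk at most its source risk plus a divergence. It does not say that an efficient algorithm can do as well. We determine when one can, for every class of classifiers and every divergence defined by centered tests on the joint distribution. The bound is attainable in polynomial time, by a predictor of any form, if and only if there is a polynomial-time domain discriminator for those tests. Both directions preserve the constant in front of the divergence. It follows that attaining the joint $\mathcal H$-divergence bound is equivalent to exact empirical risk minimization, whereas the Jensen-Shannon bound needs only improper learning. The best attainable constant is an approximation ratio. For rank-one sign matrices it is Grothendieck's constant, under the Unique Games Conjecture. One adversarial pseudo-labeling scheme attains every attainable bound. Assuming one-way permutations, neither its discriminator nor its unlabeled target sample can be dispensed with.

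## 1 Introduction

In unsupervised domain adaptation (DA), a learner receives labeled source data and unlabeled target data, and must predict the target labels. Much of the theory consists of inequalities of the form "target risk ≤ source risk + divergence". Ben-David et al. [2] use the $\mathcal H$-divergence, which compares the domains through the hypothesis class. Shui et al. [1] pointed out that adversarial training [3] minimizes a different quantity, the Jensen-Shannon divergence. They showed that the two can be far apart, and bounded the target risk by the Jensen-Shannon divergence of the joint distributions.

These inequalities leave open whether an efficient algorithm can reach the risk they promise. Empirical risk minimization (ERM) reaches it, but is often NP-hard. Without a shift, this hardness can sometimes be avoided by *improper* learning, that is, by predicting with a model outside the class [5]. A DA learner has the same freedom, and it also has the target sample. Does either help? And is the domain discriminator, first introduced to estimate the divergence, essential to adaptation?

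We answer these questions for bounds on the joint distribution. Adaptation and discrimination reduce to each other, class by class and with the same constant (Sec. 3.1).

**Theoretical Insights:** (I) The two theories compared in [1] have different computational content. The Jensen-Shannon bound costs as much as improper learning, and the $\mathcal H$-divergence bound costs as much as exact ERM (Sec. 3.2). (II) The best constant that an efficient learner can put in front of the $\mathcal H$-divergence is the best approximation ratio of an efficient discriminator. Approximation algorithms therefore become DA algorithms, and inapproximability results become lower bounds against all DA learners (Sec. 3.3).

**Practical Implications:** (I) Discriminating the source from a pseudo-labeled target is a complete method for these bounds. (II) The discriminator cannot be replaced by an accurate estimate of the divergence. (III) Unlabeled target data are statistically unnecessary for these bounds, but can be computationally necessary (Sec. 4).

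## 2 Divergence based DA Bounds

Inputs lie in a set $\mathcal X$ of strings of length $\mathrm{poly}(n)$. Labels lie in a set $\mathcal Y$ of size $2\le q\le\mathrm{poly}(n)$. The source $\mathcal S$ and target $\mathcal T$ are arbitrary distributions on $\mathcal X\times\mathcal Y$. We write $R_{\mathcal D}$ for the zero-one risk under $\mathcal D$, and $\mathrm{opt}_{\mathcal S}=\min_{h\in\mathcal H}R_{\mathcal S}(h)$. We also write $\langle\psi,\mathcal D\rangle=\mathbb E_{\mathcal D}\,\psi(x,y)$.

A function $\psi(x,y)$ is *centered* if $\sum_y\psi(x,y)=0$ for all $x$. A possibly randomized predictor $f$ gives the centered function
$$f^\circ(x,y)=\Pr[f(x)=y]-1/q,\qquad\text{with}\qquad R_{\mathcal D}(f)=1-1/q-\langle f^\circ,\mathcal D\rangle .$$

A *test class* $\mathcal F$ is a nonempty compact convex set of centered functions with values in $[-B,B]$, where $1\le B\le\mathrm{poly}(n)$. Its divergence is
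$$d_{\mathcal F}(\mathcal S,\mathcal T)=\max_{\psi\in\mathcal F}\langle\psi,\mathcal S-\mathcal T\rangle .$$
If $\mathcal F$ contains $h^\circ$ for every $h\in\mathcal H$, then a best source hypothesis $f$ satisfies
$$R_{\mathcal T}(f)\le \mathrm{opt}_{\mathcal S}+d_{\mathcal F}(\mathcal S,\mathcal T).\tag{1}$$

**$\mathcal H$-divergence.** The class $\mathcal F_{\mathcal H}=\mathrm{conv}\{\pm h^\circ:h\in\mathcal H\}$ gives
$$d_{\mathcal H}(\mathcal S,\mathcal T)=\max_{h\in\mathcal H}|R_{\mathcal S}(h)-R_{\mathcal T}(h)|.$$
This is the $\mathcal H$-divergence of the joint distributions, also called the $\mathcal Y$-discrepancy [4]. The class $K\mathcal F_{\mathcal H}$ gives $K d_{\mathcal H}$.

The triangle inequality gives $d_{\mathcal H}\le d_{\mathcal H\Delta\mathcal H}+\beta$, where
$$d_{\mathcal H\Delta\mathcal H}=\max_{h,h'}|\mathcal S(h\ne h')-\mathcal T(h\ne h')|,\qquad \beta=\min_h\,[R_{\mathcal S}(h)+R_{\mathcal T}(h)].$$
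So (1) with $d_{\mathcal H}$ implies the classical bound of [2].

**Jensen-Shannon divergence.** With natural logarithms, $D_{\rm JS}\le \mathrm{TV}\le\sqrt{2D_{\rm JS}}$ by the inequalities of Lin and Pinsker. Hence *every* predictor satisfies
$$R_{\mathcal T}(f)\le R_{\mathcal S}(f)+\sqrt{2D_{\rm JS}(\mathcal S\|\mathcal T)}.\tag{2}$$
This is Theorem 1 of [1] for the zero-one loss, with the constant corrected. The last step of the proof there yields $\sqrt2$ in place of $1/\sqrt2$.

### 2.1 A Valid Bound Need Not Be Attainable

Algorithms are randomized and may sample from explicitly given rational distributions. *Efficient* means time polynomial in $n$, the input length and $1/\varepsilon$, for every $\varepsilon\in(0,1)$. This includes the time to evaluate any function the algorithm outputs.

**Definition 1 (Adapter).** An *$\varepsilon$-adapter* for $(\mathcal H,\mathcal F)$ draws labeled samples from $\mathcal S$ and unlabeled samples from $\mathcal T(x)$. It outputs a predictor $f$, of any form, such that for all $\mathcal S$ and $\mathcal T$,
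$$\mathbb E\,R_{\mathcal T}(f)\le\mathrm{opt}_{\mathcal S}+d_{\mathcal F}(\mathcal S,\mathcal T)+\varepsilon .$$
A bound is *attainable* if an efficient algorithm meets it in this sense.

**Counterexample.** Let $\mathcal H$ consist of the classifiers $\pm\mathrm{sign}(\langle w,x\rangle-\frac12)$ with $w\in\{0,1\}^n$, on $\mathcal X=\{0,\frac13,1\}^n$. Suppose $\mathrm{opt}_{\mathcal S}=0$. Linear programming finds a general halfspace with small source risk, so (2) shows that the Jensen-Shannon bound is attainable. That halfspace need not belong to $\mathcal H$, and $d_{\mathcal H}$ says nothing about it. Unless $\mathrm{NP}=\mathrm{RP}$, no other efficient algorithm attains the $\mathcal H$-divergence bound either (Appendix D.3).

## 3 DA Theory with Efficient Discriminators and Theoretical Insights

### 3.1 Adaptation and Discrimination Are Equivalent

A discriminator must separate two labeled distributions as well as any hypothesis does, while staying close to the test class.

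**Definition 2 (Discriminator).** An *$\varepsilon$-discriminator* for $(\mathcal H,\mathcal F)$ draws samples from two distributions $P,Q$ on $\mathcal X\times\mathcal Y$ and outputs $\varphi:\mathcal X\times\mathcal Y\to[-B,B]$. With $\mathcal M=\frac12(P(x)+Q(x))$, its mean output $\bar\varphi=\mathbb E\varphi$ must satisfy
$$\langle\bar\varphi,P-Q\rangle\ \ge\ \max_{h\in\mathcal H}\langle h^\circ,P-Q\rangle-\varepsilon,\tag{D1}$$
$$\min_{\psi\in\mathcal F}\ \mathbb E_{x\sim\mathcal M}\max_y|\bar\varphi(x,y)-\psi(x,y)|\ \le\ \varepsilon .\tag{D2}$$

The next two theorems hold for every $\mathcal H$ and every test class $\mathcal F$. They need no capacity assumption.

**Theorem 1 (Discrimination Gives Adaptation).** *An $\varepsilon$-discriminator yields a $4\varepsilon$-adapter. The adapter makes $\lceil16B^2\ln q/\varepsilon^2\rceil$ calls to the discriminator and has polynomial overhead.*

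**Theorem 2 (Adaptation Gives Discrimination).** *An $\frac{\varepsilon^2}{6q}$-adapter yields an $\varepsilon$-discriminator with a single call. This holds even if the adapter is correct only when $\mathcal S(x)=\mathcal T(x)$.*

**Corollary 1.** *The bound (1) is attainable if and only if $(\mathcal H,\mathcal F)$ has an efficient discriminator. If it is attainable under label conditional shift alone, meaning $\mathcal S(x)=\mathcal T(x)$, then it is attainable under every shift.*

Shui et al. [1] single out label conditional shift as the term that is difficult to control in practice. By Corollary 1, that case already carries the full computational difficulty.

The equivalence extends to the weaker request that a small divergence give a small excess risk.

**Corollary 2.** *Let $0\in\mathcal F$. Let $D$ be a divergence such that $d_{\mathcal F}\le C\sqrt D$ for all pairs, with $C\le\mathrm{poly}(n)$, and $D\le d_{\mathcal F}$ whenever $\mathcal S(x)=\mathcal T(x)$. The following are equivalent.*

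1. *For some $\gamma=1/\mathrm{poly}(n,1/\varepsilon)$, an efficient algorithm has $\mathbb E R_{\mathcal T}(f)\le\mathrm{opt}_{\mathcal S}+\varepsilon$ whenever $D(\mathcal S,\mathcal T)\le\gamma$.*
2. *For some $K=\mathrm{poly}(n,1/\varepsilon)$, the pair $(\mathcal H,K\mathcal F)$ has an efficient $\varepsilon$-discriminator.*

This applies to $D=d_{\mathcal F}$. It also applies to the Jensen-Shannon divergence measured through a family $\mathcal G$ of feature maps,
$$D(\mathcal S,\mathcal T)=\max_{g\in\mathcal G}D_{\rm JS}\big(\mathcal S(g(x),y)\,\|\,\mathcal T(g(x),y)\big).$$
In that case $\mathcal F$ is the convex hull of the centered $[-1,1]$-valued functions of $(g(x),y)$, over $g\in\mathcal G$.

### 3.2 Jensen-Shannon Divergence versus $\mathcal H$-Divergence

The Jensen-Shannon case is immediate. By (2), any efficient learner with $\mathbb ER_{\mathcal S}(f)\le\mathrm{opt}_{\mathcal S}+\varepsilon$ attains the bound $\mathrm{opt}_{\mathcal S}+\sqrt{2D_{\rm JS}}$. The choice $\mathcal T=\mathcal S$ gives the converse.

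From here on, a *binary class* has labels $\pm1$, is closed under negation, and has VC dimension at most $\mathrm{poly}(n)$. For points $x_1,\dots,x_m$, let $\mathcal H|_x\subseteq\{\pm1\}^m$ be the set of labelings realized by $\mathcal H$. For $r\in\mathbb Q^m$, put
$$\|r\|_{\mathcal H}=\max_{u\in\mathcal H|_x}\langle u,r\rangle .$$
Every empirical $\mathcal H$-divergence has this form. The finite problems below are to be solved with probability at least $1-\varepsilon$.

**Theorem 3.** *Let $\mathcal H$ be any binary class and $1\le K\le\mathrm{poly}(n)$. The following are equivalent.*

- *(a) The bound $\mathrm{opt}_{\mathcal S}+K\,d_{\mathcal H}(\mathcal S,\mathcal T)$ is attainable.*
- *(b) Given points and weights with $\|r\|_1\le1$, one can efficiently find a vector $v$ within $\ell_\infty$-distance $\varepsilon$ of $\mathrm{conv}(\mathcal H|_x)$ such that $\langle v,r\rangle\ge\|r\|_{\mathcal H}/K-\varepsilon$.*

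*For $K=1$ they are also equivalent to each of the following.*

- *(c) Exact ERM is efficient: given a labeled sample, one can find a labeling in $\mathcal H|_x$ with the fewest mistakes.*
- *(d) The divergence $d_{\mathcal H}$ between two labeled samples of equal size can be computed exactly and efficiently.*

Thus the bound can be attained exactly when it can be evaluated, and leaving the hypothesis class does not avoid the cost of ERM. Noise-free sources have their own characterization.

**Theorem 4.** *For any binary class, the bound $\mathrm{opt}_{\mathcal S}+d_{\mathcal H}$ is attainable on sources with $\mathrm{opt}_{\mathcal S}=0$ if and only if the following* completion *problem is efficiently solvable. Given a nonempty labeled sample consistent with $\mathcal H$ and further unlabeled points, label those points so that the whole sample is consistent with $\mathcal H$.*

**Table 1: What it takes to attain each bound**

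| Divergence | Arbitrary source | Source with $\mathrm{opt}_{\mathcal S}=0$ |
|---|---|---|
| Jensen-Shannon | Improper agnostic learning | Improper PAC learning |
| $\mathcal H$-divergence | Exact ERM over $\mathcal H$ | Completion within $\mathcal H$ |

### 3.3 Theoretical Applications

#### 3.3.1 Application I: The Optimal Constant

Let $K^\star(\mathcal H)$ be the infimum of those $K$ for which $\mathrm{opt}_{\mathcal S}+Kd_{\mathcal H}$ is attainable. The coefficient of $\mathrm{opt}_{\mathcal S}$ stays exactly one, even when ERM is NP-hard. Theorem 3 lets us read off $K^\star$ from results on approximation algorithms.

**Corollary 3.** *The following hold, where the lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$.*

1. *For rank-one sign matrices $h(i,j)=u_iv_j$, $K^\star$ is at most Grothendieck's constant $K_G$. Under the Unique Games Conjecture, $K^\star=K_G$.*
2. *For rankings of $n$ items, where $h(i,j)=+1$ if and only if $i$ precedes $j$, $K^\star=O(\log n)$.*
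3. *For $h(i,j,k)=w_iw_jw_k$ with $w\in\{\pm1\}^n$, and for halfspaces, no constant $K$ is attainable.*

The matrix, ranking and tensor classes have domains of polynomial size. For them, a majority vote at each point attains the Jensen-Shannon bound.

#### 3.3.2 Application II: The Classical Bound with Joint Risk

Since $d_{\mathcal H}\le d_{\mathcal H\Delta\mathcal H}+\beta$, all our algorithms also attain the classical bound, with the same factor $K$. For that weaker bound we prove a partial converse.

Let $\mathcal H^{(2)}$ be the class that picks one of two signed views. Its members are the maps
$$(x_0,\sigma_0,x_1,\sigma_1)\mapsto\sigma_bh(x_b),\qquad b\in\{0,1\},\ h\in\mathcal H,$$
where $\sigma_0,\sigma_1\in\{\pm1\}$.

**Proposition 1.** *Let $\mathcal H$ be any binary class. Suppose an efficient algorithm has $\mathbb ER_{\mathcal T}(f)\le C(d_{\mathcal H\Delta\mathcal H}+\beta)+\varepsilon$, where $C\ge1$ and both terms refer to $\mathcal H^{(2)}$. Put $\eta=1/(16C)$. Given two labeled samples, one with optimal $\mathcal H$-error at most $\eta$ and the other with optimal $\mathcal H$-error at least $\frac12-\eta$, one can efficiently tell which is which.*

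## 4 Practical Principles

**Joint Discrimination with Pseudo-Labels.** The adapter of Theorem 1 compares the source with a pseudo-labeled target, as conditional matching does [1, 10]. It does not need good initial pseudo-labels. It starts from uniform ones and penalizes whichever label is currently most likely. By Theorem 2, with a suitable discriminator it matches every efficient guarantee of the form (1).

> **Adversarial Pseudo-Labeling.** Set $\eta=\varepsilon/(4B)$, $L=\lceil\ln q/\eta^2\rceil$ and $p_1(y|x)=1/q$. For $t=1,\dots,L$:
>
> **Discrimination Step.** Run the discriminator on $\mathcal S$ and $Q_t(x,y)=\mathcal T(x)\,p_t(y|x)$, with fresh samples, to obtain $\varphi_t$.
>
> **Pseudo-Label Step.** Let $f_t(x)=\arg\max_y p_t(y|x)$ and
> $$p_{t+1}(y|x)\ \propto\ p_t(y|x)\Big(1+\frac{\eta}{2B}\big(\varphi_t(x,y)-\mathbf 1\{y=f_t(x)\}\big)\Big).$$
>
> Output $f_t$ for a uniformly random $t\le L$.

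**Using the Discriminator Itself.** For $K=1$, Theorem 3 says that the exact value of the divergence suffices for adaptation. One might hope that an approximate value suffices for approximate adaptation. This fails badly.

**Theorem 5.** *Assume one-way permutations exist. For every integer $c\ge1$ there is a binary class for which $\|r\|_{\mathcal H}$ is efficiently computable up to relative error $n^{-c}$, yet the bound $\mathrm{opt}_{\mathcal S}+n^c\,d_{\mathcal H}$ is not attainable.*

**Using the Target Sample.** With unlimited computation, ERM on the source meets the $\mathcal H$-divergence bound without seeing the target. An efficient learner cannot always do so.

**Theorem 6.** *Assume one-way permutations exist. There is a binary class with the following two properties.*

1. *The bound $\mathrm{opt}_{\mathcal S}+d_{\mathcal H}$ is attainable.*
2. *Every polynomial-time learner that receives no target sample has expected target risk at least $\frac12-o(1)$ on some pair with $d_{\mathcal H}=0$ and $\mathrm{opt}_{\mathcal S}=\frac5{12}$.*

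## 5 Related Work

That ERM meets divergence bounds, and computes the empirical divergence, is classical [2, 4]. Chandrasekaran et al. [11] prove that testing the discrepancy is NP-hard and give efficient localized testers for structured distributions. Hardness of evaluating a bound does not by itself restrict learners that never evaluate it. Theorems 2 and 3 supply that implication for the joint bound.

The closest earlier characterizations concern learners that may abstain or reject. Kalai and Kanade [12] relate learning with abstention under covariate shift to reliable learning. Klivans et al. [13] relate it to testable learning with distribution shift. Stavropoulos [14] sharpens the classical bound through multiaccuracy and derives lower bounds in the testable model. To our knowledge, no earlier work characterizes efficient attainment of (1) or its optimal constant.

Without a shift, improper agnostic learning is equivalent to refuting *random* labels [17]. There are barriers to basing its hardness on NP [15], which Blanc et al. [16] bypass by restricting the sample size. Our lower bounds allow any polynomial number of samples. They arise because the bound must hold for every target labeling.

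Our tools are standard. The algorithm descends from agnostic boosting by relabeling [18, 19, 20]. Its use of a best response to simulated labels follows loss outcome indistinguishability [21]. The minimax step in Theorem 2 is the duality behind dense model theorems [22]. Theorems 5 and 6 use list decoding [24], hard-core bits [25] and replicated secret sharing [26].

## 6 Conclusion

For classification bounds on the joint distribution, efficient adaptation and efficient discrimination are the same problem. The Jensen-Shannon bound transfers every efficient learner to the target. The smaller $\mathcal H$-divergence promises more, and reaching that promise requires exact ERM.

Our characterization is for the zero-one loss. For the classical bound with $\beta$, we give a sufficient condition and the partial converse in Proposition 1, but not a characterization. Both extensions remain open.

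## Appendix A. Discrimination Gives Adaptation (Theorem 1)

We use the multiplicative weights bound [23]. Let $\eta\le\frac12$ and $g_t\in[-1,1]^q$. Let $p_1$ be uniform and $p_{t+1}(y)\propto p_t(y)(1+\eta g_t(y))$. Then for every $y$,
$$\frac1L\sum_t g_t(y)\le\frac1L\sum_t\sum_{y'}p_t(y')g_t(y')+\eta+\frac{\ln q}{\eta L}.$$

Apply this separately at each $x$, with
$$g_t(y)=\frac{\varphi_t(x,y)-\mathbf 1\{y=f_t(x)\}}{2B}.$$
After multiplication by $2B$, the error term is at most $4B\eta=\varepsilon$. Averaging over $(x,y)\sim\mathcal T$ gives, for every run of the algorithm,
$$\frac1L\sum_t\langle\varphi_t-f_t^\circ,\mathcal T\rangle\le\frac1L\sum_t\langle\varphi_t-f_t^\circ,Q_t\rangle+\varepsilon .\tag{3}$$

Condition on the rounds before $t$. This fixes $Q_t$ and $f_t$. Let $\bar\varphi_t$ be the conditional mean of $\varphi_t$, and let $h$ be a best source hypothesis. The classifier $f_t$ is Bayes optimal for $Q_t$, so $\langle f_t^\circ,Q_t\rangle\ge\langle h^\circ,Q_t\rangle$. Together with (D1), this gives
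$$\langle\bar\varphi_t-f_t^\circ,Q_t\rangle\le\langle\bar\varphi_t-h^\circ,Q_t\rangle\le\langle\bar\varphi_t-h^\circ,\mathcal S\rangle+\varepsilon .\tag{4}$$

The distributions $Q_t$ and $\mathcal T$ have the same input marginal. So (D2) provides $\psi_t\in\mathcal F$ with $\langle\bar\varphi_t-\psi_t,\mathcal S-\mathcal T\rangle\le2\varepsilon$. Therefore
$$\langle\bar\varphi_t,\mathcal S-\mathcal T\rangle\le d_{\mathcal F}(\mathcal S,\mathcal T)+2\varepsilon .\tag{5}$$

Take expectations in (3), then insert (4) and (5):
$$\mathbb E\,\frac1L\sum_t\langle f_t^\circ,\mathcal T\rangle\ \ge\ \langle h^\circ,\mathcal S\rangle-d_{\mathcal F}(\mathcal S,\mathcal T)-4\varepsilon .$$
This is the required risk bound.

Computing $p_t(\cdot|x)$ takes fewer than $qL$ evaluations of the stored functions $\varphi_1,\dots,\varphi_{t-1}$. Hence sampling from $Q_t$ and predicting both have polynomial overhead. ∎

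## Appendix B. Adaptation Gives Discrimination (Theorem 2)

Given $P$ and $Q$, put $\tau=\varepsilon/3$ and $\delta=\varepsilon^2/(6q)$. Generate a source example as follows.

1. Draw a uniform sign $s$. Draw $(x,y)$ from $P$ if $s=1$, and from $Q$ otherwise.
2. Output $(x,y')$, where $y'$ has probability $\frac1q\big(1+\tau s(\mathbf 1\{y'=y\}-\frac1q)\big)$.

The resulting source has $\mathcal S(x)=\mathcal M$ and $\mathcal S(y'|x)\ge(1-\tau)/q$. For every centered $\psi$,
$$\langle\psi,\mathcal S\rangle=\frac{\tau}{2q}\langle\psi,P-Q\rangle .\tag{6}$$

Run the $\delta$-adapter with source $\mathcal S$ and target marginal $\mathcal M$. Fix any coins of its predictor $f$, and output $\varphi=f^\circ$.

The adapter sees no target labels. Hence $\bar\varphi$ is the same for all targets $\mathcal T$ with marginal $\mathcal M$. With $A=\max_h\langle h^\circ,\mathcal S\rangle$, its guarantee says that
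$$\langle\bar\varphi,\mathcal T\rangle+\max_{\psi\in\mathcal F}\langle\psi,\mathcal S-\mathcal T\rangle\ge A-\delta\qquad\text{for all such }\mathcal T.\tag{7}$$

**Proof of (D1).** Take $\mathcal T=\mathcal S$ in (7) and use (6). The resulting error is $2q\delta/\tau=\varepsilon$.

**Proof of (D2).** The expression $\langle\bar\varphi,\mathcal T\rangle+\langle\psi,\mathcal S-\mathcal T\rangle$ is affine in each of $\psi$ and $\mathcal T$. Both range over compact convex sets of finite dimension. By the minimax theorem, a single $\psi\in\mathcal F$ makes it at least $A-\delta$ for all $\mathcal T$.

Put $\Delta=\bar\varphi-\psi$. Choose the target that labels each $x$ by a minimizer of $\Delta(x,\cdot)$. Then
$$\mathbb E_{\mathcal M}\min_y\Delta(x,y)+\langle\bar\varphi-\Delta,\mathcal S\rangle\ge A-\delta .$$
By (6), both $|\langle\bar\varphi,\mathcal S\rangle|$ and $|A|$ are at most $\tau/(2q)$. Rearranging gives
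$$\mathbb E_{\mathcal S}\Big[\Delta(x,y)-\min_{y'}\Delta(x,y')\Big]\le\frac\tau q+\delta .$$

Every label has conditional probability at least $(1-\tau)/q$. So the left side is at least
$$\frac{1-\tau}q\,\mathbb E_{\mathcal M}\Big[\max_y\Delta-\min_y\Delta\Big].$$
Since $\Delta$ is centered, $\max_y\Delta-\min_y\Delta\ge\max_y|\Delta|$. Therefore
$$\mathbb E_{\mathcal M}\max_y|\Delta(x,y)|\le\frac{\tau+q\delta}{1-\tau}\le\varepsilon .\qquad∎$$

Corollary 1 follows by composing the two theorems.

## Appendix C. Small Divergence (Corollary 2)

Assume statement 1 and run the algorithm at accuracy $\delta=\varepsilon^2/(6q)$, with threshold $\gamma\le1$. Consider a pair with equal input marginals.

- If $d_{\mathcal F}\le\gamma$, then $D\le\gamma$ and the excess risk is at most $\delta$.
- Otherwise, the excess risk is at most $1<d_{\mathcal F}/\gamma$.

Since $d_{\mathcal F}\ge0$, the algorithm is a $\delta$-adapter for $\gamma^{-1}\mathcal F$ on such pairs. Theorem 2 gives statement 2.

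Conversely, Theorem 1 gives excess risk at most $KC\sqrt D+4\varepsilon$. This is at most $5\varepsilon$ when $D\le(\varepsilon/(KC))^2$. Rescaling $\varepsilon$ gives statement 1. ∎

It remains to check the hypotheses for the two examples. For $D=d_{\mathcal F}$, use $d_{\mathcal F}\le2B$. For feature maps, let $V$ be the largest total variation distance between the two laws of $(g(x),y)$, over $g\in\mathcal G$. Then $d_{\mathcal F}\le2V\le\sqrt{8D}$. When the input marginals agree, centering an indicator does not change its difference of expectations. In that case $D\le V\le d_{\mathcal F}$.

## Appendix D. Binary Classes

Every centered function now has the form $y\,g(x)/2$. The class $K\mathcal F_{\mathcal H}$ corresponds to $g\in K\,\mathrm{conv}(\mathcal H)$.

Let $d\ge1$ bound the VC dimension and put $\xi=\sqrt{d/N}$. We use the standard uniform convergence bound. For i.i.d. pairs $(x_j,\sigma_j)$ with $|\sigma_j|\le1$,
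$$\mathbb E\sup_{g\in\mathrm{conv}(\mathcal H)}\Big|\frac1N\sum_{j\le N}\sigma_jg(x_j)-\mathbb E\,\sigma g(x)\Big|=O(\xi).\tag{8}$$

### D.1 Proof of Theorem 3

**(a) implies (b).** Merge repeated points. Let $P$ pick a uniform $x_i$ with label mean $r_i$, and let $Q$ do the same with label mean $-r_i$. Then
$$\langle yg/2,P-Q\rangle=\langle g,r\rangle/m .$$
Apply Theorem 2 with accuracy $\varepsilon/(4m)$. The mean output $yg/2$ satisfies $\langle g,r\rangle\ge\|r\|_{\mathcal H}-\varepsilon/4$. By (D2), $g$ is within $\ell_\infty$-distance $\varepsilon/2$ of $K\,\mathrm{conv}(\mathcal H|_x)$. Estimate $g$ to within $\varepsilon/2$ by independent runs, and divide by $K$.

**(b) implies (a).** We build a discriminator and apply Theorem 1. Define a signed example $(x,\sigma)$ to be, with equal probability, $(x,y)$ for $(x,y)\sim P$ or $(x,-y)$ for $(x,y)\sim Q$. Then $\langle yg/2,P-Q\rangle=\mathbb E\,\sigma g(x)$.

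The discriminator stores $2N$ signed examples, a uniform index $J\in\{N+1,\dots,2N\}$, and random coins. On input $(x,y)$ it does the following.

1. Replace $x_J$ by $x$.
2. Run (b) at accuracy $\xi$, with weights $\sigma_j/N$ for $j\le N$ and zero for $j>N$.
3. Clip the answer $v$ to $[-1,1]^{2N}$ and return $Kyv_J/2$.

Write the mean output as $yg(x)/2$. When the input comes from a fresh signed example, the $2N$ examples are i.i.d. and independent of $J$. Thus
$$\mathbb E\,\sigma g(x)=K\,\mathbb E\frac1N\sum_{j>N}\sigma_jv_j .$$
Except with probability $\xi$, the vector $v$ is within $\xi$ of one member of $\mathrm{conv}(\mathcal H)$ on both halves of the sample. Applying (8) to each half gives
$$\mathbb E\,\sigma g(x)\ge K\,\mathbb E\frac1N\sum_{j\le N}\sigma_jv_j-O(K\xi)\ge\max_h\mathbb E\,\sigma h(x)-O(K\xi).$$

Similarly, for each fixed $t:\mathcal X\to[-1,1]$,
$$\mathbb E_{\mathcal M}\,tg=K\,\mathbb E\frac1N\sum_{j>N}t(x_j)v_j\le K\max_h\mathbb E_{\mathcal M}\,th+O(K\xi).$$
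The minimax theorem now gives
$$\min_{G\in K\mathrm{conv}(\mathcal H)}\mathbb E_{\mathcal M}|g-G|=\max_t\Big[\mathbb E_{\mathcal M}\,tg-K\max_h\mathbb E_{\mathcal M}\,th\Big]=O(K\xi).$$
So (D1) and (D2) hold with $N=O(dK^2/\varepsilon^2)$.

Now let $K=1$.

**(b) implies (d).** For two samples of size $m$, we have $d_{\mathcal H}=\|r\|_{\mathcal H}$, with weights $y_i/(2m)$ on the first sample and $-y_i/(2m)$ on the second. This value is a multiple of $1/m$ and lies within $\varepsilon$ of $\langle v,r\rangle$. Take $\varepsilon<1/(2m)$ and round.

**(d) implies (c).** For an integer vector $r\ne0$, form a sample with $|r_i|$ copies of $(x_i,\mathrm{sign}\,r_i)$. Its divergence from its own label-flipped copy is $\|r\|_{\mathcal H}/\|r\|_1$. So we can compute $\|r\|_{\mathcal H}$ for polynomially bounded integer vectors.

Start with $r_i=y_i$ and process the coordinates in turn. Some maximizer has $u_i=1$ exactly when $\|r+e_i\|_{\mathcal H}=\|r\|_{\mathcal H}+1$. If so, record $u_i=1$ and add $e_i$ to $r$. Otherwise record $u_i=-1$ and subtract $e_i$. The new maximizers are precisely the old ones with the recorded value. The recorded labeling is therefore optimal.

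**(c) implies (b).** Round each weight to a multiple of $\varepsilon/(2m)$ and represent it by copies of a labeled point. Add each point once more with each label, so that all points occur. An ERM labeling lies in $\mathcal H|_x$ and loses at most $\varepsilon$ from the rounding. ∎

### D.2 Proof of Theorem 4

Suppose completion is efficient. Draw $N$ source examples and $N$ target points, and replace a random target point by the query. Complete the labeling and return the label of the query.

The labeling comes from a hypothesis that fits the source sample. The expected error at the query equals the expected empirical target error of this hypothesis. By (8), applied in both domains, it is at most $d_{\mathcal H}+O(\xi)$.

Conversely, suppose an adapter is given. Let $\mathcal S$ be uniform on a consistent sample of size $m$, and let $x$ be one more point. Run the adapter with the target marginal concentrated at $x$.

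If both labels of $x$ are consistent with the sample, either answer is acceptable. Otherwise all consistent hypotheses give $x$ the same label $\sigma$. Consider the target whose label at $x$ has mean $\sigma/m$.

- A hypothesis with $h(x)=\sigma$ has $R_{\mathcal T}(h)=\frac12-\frac1{2m}$.
- A hypothesis with $h(x)=-\sigma$ has $R_{\mathcal T}(h)=\frac12+\frac1{2m}$ and $R_{\mathcal S}(h)\ge\frac1m$.

Since $\mathcal H=-\mathcal H$, it follows that
$$d_{\mathcal H}=\max_h\,[R_{\mathcal T}(h)-R_{\mathcal S}(h)]\le\frac12-\frac1{2m}.$$
An adapter that answers $-\sigma$ with probability $p$ has risk $\frac12-\frac1{2m}+\frac pm$. Hence $p\le m\varepsilon$.

Append the answer to the sample and continue with the next point. A union bound, with a polynomially smaller $\varepsilon$, finishes the proof. ∎

### D.3 The Counterexample of Section 2.1

Exact cover asks for $w\in\{0,1\}^n$ with $\sum_{i\in I}w_i=1$ for each of several given sets $I$. Label the origin by $-1$, each $\mathbf 1_I$ by $+1$, and each $\frac13\mathbf 1_I$ by $-1$. The consistent hypotheses correspond exactly to the solutions $w$.

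A completion on $e_1,\dots,e_n$ reveals $w$, which can then be verified. By Theorem 4, an efficient adapter would give $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix E. Applications

### E.1 Proof of Corollary 3

We use the following results.

- For every fixed $K>K_G$, one can efficiently find signs that achieve a $1/K$ fraction of $\max_{u,v}\sum r_{ij}u_iv_j$. Under the Unique Games Conjecture, approximating this maximum within any factor below $K_G$ is NP-hard [6].
- If some ordering satisfies a $\frac12+\delta$ fraction of the weighted arcs of a digraph, one can efficiently find an ordering that satisfies a $\frac12+\Omega(\delta/\log n)$ fraction [7].
- For every fixed $\delta>0$, it is NP-hard to distinguish agreement at least $1-\delta$ from agreement at most $\frac12+\delta$. This holds for three-variable parity equations [8] and for halfspaces [9].

The two algorithms establish Theorem 3(b), which gives the upper bounds.

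For the lower bounds, Theorem 3(b) produces a number in $[\|r\|_{\mathcal H}/K-\varepsilon,\ \|r\|_{\mathcal H}+\varepsilon]$. For constant $K$ and small $\delta$, this separates $\|r\|_{\mathcal H}\ge1-2\delta$ from $\|r\|_{\mathcal H}\le2\delta$.

For matrices with $\|r\|_1=1$, we have $\|r\|_{\mathcal H}\ge\max|r_{ij}|\ge n^{-2}$. So the additive error can be absorbed into an arbitrarily small multiplicative loss. In each case $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

### E.2 Proof of Proposition 1

Draw $(x_0,y_0)$ and $(x_1,y_1)$ independently from the two samples, together with a uniform sign $\zeta$.

- The source input is $(x_0,\zeta y_0,x_1,\zeta y_1)$, with label $\zeta$.
- The target input is $(x_0,\zeta y_0,x_1,-\zeta y_1)$. Its label is $\zeta$ if sample $0$ is the well-fitted one, and $-\zeta$ otherwise.

The learner's data can be generated without knowing which case holds. The good hypothesis on the well-fitted view shows that $\beta\le2\eta$.

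Two hypotheses on the same view disagree equally often in both domains. For hypotheses $h,h'$ on different views, the disagreement changes by $|\mathbb E[y_0h(x_0)]\,\mathbb E[y_1h'(x_1)]|\le2\eta$. So $d_{\mathcal H\Delta\mathcal H}\le2\eta$.

With $\varepsilon=\frac1{12}$, the expected target risk is at most $\frac13$. The prediction thus equals $\zeta$ with probability at least $\frac23$ in the first case, and at most $\frac13$ in the second. Repetition separates the cases. ∎

## Appendix F. Necessity of the Two Ingredients

Both constructions use one template. The domain contains a point $\ast$. For each index $z$, it also contains a point $a_z$ and a block $U_z$ of points, all disjoint.

Given sets $C_z\subseteq\{\pm1\}^{U_z}$, let $h_{z,u}$ equal $-1$ at $a_z$, equal $u\in C_z$ on $U_z$, and equal $+1$ elsewhere. Put $\mathcal H=\{\pm h_{z,u}\}$. In both constructions $\log|\mathcal H|\le\mathrm{poly}(n)$, so $\mathcal H$ is a binary class.

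For a fixed $z$, define
$$\alpha(g)=\tfrac12\big(g(\ast)-g(a_z)\big),\qquad\kappa(g)=\tfrac12\big(g(\ast)+g(a_z)\big).$$
The hypotheses $\pm h_{z,u}$ have $\alpha=\pm1$ and $\kappa=0$. Every other hypothesis has $\alpha=0$ and equals $\kappa$ throughout $U_z$.

Let $\pi$ be a one-way permutation of $\{0,1\}^n$.

### F.1 Proof of Theorem 5

Put $K=n^c$, $\delta=n^{-c}$ and $\theta=\delta/(24K)$. There is an efficient code $E:\{0,1\}^n\to\{\pm1\}^N$, with $N=\mathrm{poly}(n,1/\theta)$, that has the following property [24]. Given a sign vector $g$, one can list all $w$ with $\langle E(w),g\rangle\ge\theta N$ in polynomial time.

By repeating coordinates, assume $N\ge12K$. Put $k=\lfloor N/(12K)\rfloor$, so that $\theta N\le\delta k$. Let $U_z=\{z\}\times[N]$ and $c_z=E(\pi^{-1}(z))$. Let $C_z$ be the Hamming ball of radius $k$ around $c_z$.

**The divergence can be approximated.** Let $r_z$ be the restriction of $r$ to $U_z$. Let $\rho_z$ be the inner product of $r$ with $h_{z,u}$ outside $U_z$. It does not depend on $u$ and is easy to compute. With $V_z(g)=\max_{u\in C_z}\langle u,g\rangle$, we have
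$$\|r\|_{\mathcal H}=\max_z\max_{\sigma=\pm1}\big[\sigma\rho_z+V_z(\sigma r_z)\big].$$
All indices absent from the input give the same value, so only polynomially many $z$ need attention.

Write $r_z=\int_0^\infty g_s\,ds$, where $g_s=\mathrm{sign}(r_z)\,\mathbf 1\{|r_z|>s\}$ coordinatewise. An optimal $u$ flips up to $k$ coordinates where $c_z$ disagrees with $r_z$, taking the heaviest first. This choice is optimal for all $g_s$ at once. Hence
$$V_z(\sigma r_z)=\int_0^\infty\min\big\{\|g_s\|_1,\ \sigma\langle c_z,g_s\rangle+2k\big\}\,ds .$$

There are at most $N$ distinct nonzero vectors $g_s$. Each is the average of two sign vectors, obtained by filling its zeros with $+1$ or with $-1$. List-decode these vectors and their negatives, and test each candidate $w$ for $\pi(w)=z$.

- If a candidate passes, we know $c_z$ and compute $V_z$ exactly.
- Otherwise $|\langle c_z,g_s\rangle|\le\theta N\le\delta k$ for all $s$. Then both $V_z(\pm r_z)$ lie within a factor $1\pm\delta/2$ of $\widehat V=\int_0^\infty\min\{\|g_s\|_1,2k\}\,ds$. We use $|\rho_z|+\widehat V$ as the value for $z$.

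The maximum over $z$ has relative error at most $\delta$.

**The bound is not attainable.** Suppose it is. Given $z$, apply Theorem 3(b) with $\varepsilon=1/(16K)$, weight $\frac12$ at $\ast$, weight $-\frac12$ at $a_z$, and weight zero on $U_z$. Here $\|r\|_{\mathcal H}=1$. The answer $v$ is therefore within $\varepsilon$ of some $G\in\mathrm{conv}(\mathcal H)$ with $\alpha(G)\ge7/(8K)$.

On $U_z$ we have $G=\alpha(G)c_z+\kappa(G)\mathbf 1+e$, where $\|e\|_1\le2k$. So the sign of $v_i-\kappa(v)$ equals $(c_z)_i$ unless $|e_i|\ge3/(4K)$. There are at most $8Kk/3<N/4$ such coordinates. List decoding then recovers $\pi^{-1}(z)$, which contradicts one-wayness. ∎

### F.2 Proof of Theorem 6

By [25], we may assume that $\pi$ has a hard-core bit $b(w)\in\{\pm1\}$. That is, $b$ is efficiently computable, but for uniform $w$ no efficient algorithm predicts $b(w)$ from $\pi(w)$ with non-negligible advantage.

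For $z=(\pi(w_1),\pi(w_2),\pi(w_3))$, put $s_z=b(w_1)b(w_2)b(w_3)$. The block $U_z$ consists of the three points
$$x_{z,i}=\big(z,\ i,\ (w_j)_{j\ne i}\big),\qquad i=1,2,3.$$
Membership in a block can be checked efficiently. Let
$$C_z=\{u\in\{\pm1\}^3:\ u_1+u_2+u_3=s_z\}.$$

**The bound is attainable.** If a sample contains only one point of $U_z$, both labels of that point occur in $C_z$. If it contains two or more, they reveal $w_1,w_2,w_3$ and hence $s_z$. We can therefore list all labelings of any sample in polynomial time. Exact ERM is efficient, and Theorem 3 applies.

**The target sample is needed.** Define the two domains as follows.

- $\mathcal S$ is uniform on $\{\ast,a_z\}$, with label means $\frac16$ and $-\frac16$ respectively.
- $\mathcal T$ gives each $x_{z,i}$ mass $\frac16$ and label $s_z$. It gives each of $\ast$ and $a_z$ mass $\frac14$ and label $-s_z$.

Every $h\in\mathcal H$ satisfies $\sum_ih(x_{z,i})=s_z\alpha(h)+3\kappa(h)$. Hence
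$$\mathbb E_{\mathcal T}[yh(x)]=\frac{s_z}6\Big(\sum_ih(x_{z,i})-3\kappa(h)\Big)=\frac{\alpha(h)}6=\mathbb E_{\mathcal S}[yh(x)].$$
So $d_{\mathcal H}(\mathcal S,\mathcal T)=0$ and $\mathrm{opt}_{\mathcal S}=\frac5{12}$.

Now draw $w_1,w_2,w_3$ uniformly. Source samples can be generated from $z$ alone. Without a target sample, the prediction at a target point is thus computed efficiently from $z$ and at most two of the $w_j$. The correct label is $s_z$ times a known sign.

A non-negligible advantage would predict the hard-core bit of a missing $w_j$. To see this, place the challenge $\pi(w_j)$ in that position and choose the other two preimages oneself. The target risk averaged over $z$ is therefore at least $\frac12-o(1)$, and so it is at least this large for some $z$. ∎
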